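# A Short Proof of the $1-1/e$ Guarantees for Joint Routing and Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioannidis and Yeh proved that the caching gain of a network with arbitrary topology can be maximized within a factor $1-1/e$, jointly over caching and routing decisions. Offline, this takes time polynomial in the numbers of nodes, items and candidate paths. Online, a distributed algorithm attains it asymptotically and in expectation, under Poisson demand with fixed, unknown rates. We give a short, self-contained proof of both results, for source routing and for hop-by-hop routing. We replace each product in the cost by a power of the mean of its factors, and we average the successive choices of the nodes. One lemma about this average yields all four guarantees, without linear programming, pipage rounding, projections or subgradients.

## 1 Introduction

A network of caches must decide where to store content and where to send requests. The two decisions interact, since a cache is useful only to the requests routed through it. Optimizing them is NP-hard even when routes are fixed [3].

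Ioannidis and Yeh [1] showed that the joint problem nevertheless admits a $1-1/e$ approximation of the *caching gain*, a fixed baseline minus the routing cost. They prove this offline and online, for source routing (their Theorems 2 and 4) and for hop-by-hop routing (their Theorems 5 and 6). Their offline proof solves a linear program and applies pipage rounding. Their online proof uses projected stochastic subgradient ascent, sliding averages, an external convergence theorem, and a procedure for sampling cache contents with prescribed marginals.

How much of this machinery do the guarantees need? We show that a single elementary iteration suffices. In each round, every cache picks its most valuable items, and every routing decision goes to its cheapest option. Values are computed at the average of all earlier picks. Our contributions are the following.

- We bound the gain from below by a concave polynomial, and show by one telescoping sum that the iteration maximizes this polynomial. The argument is the same for both routing modes.
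- Offline, we stop after $O(|V|^3\log|V|)$ rounds, where $V$ is the node set, and give each decision the best of its past picks. This attains the factor $1-1/e$ deterministically, with no $\varepsilon$ loss.
- Online, under Poisson demand with fixed rates, we run the same iteration on empirical rates. A node adopts its $k$-th pick with probability $1/k$. This attains the factor $1-1/e$ in expectation in every sufficiently late timeslot.

The proofs use only the arithmetic–geometric mean (AM–GM) inequality, Taylor's formula, the tangent inequality for concave functions, and the variance of a Poisson variable.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results and algorithms, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Related Work

The closest work is [1], which builds on the fixed-routing analyses of [2, 3] and on pipage rounding [4]. The model and the $1-1/e$ statements are from [1], as is the idea of computing derivatives with control messages sent along request paths.

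The relaxation in [1] rests on an inequality of Goemans and Williamson [5]. That inequality is proved by applying AM–GM and then passing to a piecewise linear bound. We stop after the first step, where the bound is still smooth. Dughmi, Roughgarden and Yan [6] earlier optimized a smooth concave objective directly for coverage problems. Mai et al. [7], for caching, and Fahrbach et al. [8], for concave coverage, smooth the piecewise linear relaxation and apply projected gradient methods.

Li et al. [9] note that complementing the routing variables makes the gain monotone DR-submodular. They apply continuous greedy [10] centrally, obtaining a fractional solution with an additive error. Other routes to the offline bound are non-oblivious local search [11, 12], applied to caching in [13], and the recent Poisson process algorithm [14]. Local search needs specially constructed potential coefficients, and an enumeration step to remove an $\varepsilon$ loss in polynomial time. The Poisson process gives $(1-\varepsilon)(1-1/e)$ in expectation. Our argument needs no such construction or enumeration, and it also covers unknown demand.

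The iteration is the Frank–Wolfe method [15] with step $1/k$, and its analysis follows the standard pattern [16]. Adopting the $k$-th pick with probability $1/k$ is reservoir sampling [17]. Such random switching is combined with Frank–Wolfe by Hazan and Kale [18] and, for many agents, by Bonnans et al. [19]. Our offline rounding is the method of conditional expectations. These ingredients are all known; our contribution is the short proof obtained by combining them. No result cited in this section is used in the proofs.

## 3 Model

### 3.1 Network and Requests

We use the model of [1]. The network is a symmetric directed graph $G(V,E)$, and sending an item over $(u,v)$ costs $w_{uv}\ge0$. Each item $i$ in a catalog $\mathcal C$ is held permanently by a set $\mathcal S_i\subseteq V$ of servers. Node $v$ has a cache of integer capacity $c_v\le|\mathcal C|$. The variable $x_{vi}\in\{0,1\}$ indicates whether it holds $i$, and $\sum_i x_{vi}=c_v$.

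For each $(i,s)$ in a set $\mathcal R\subseteq\mathcal C\times V$, requests for $i$ arrive at node $s$ as a Poisson process of rate $\lambda_{(i,s)}>0$. A request travels until it meets a copy of the item, which returns along the reverse path.

### 3.2 Routing Strategies

**Source Routing.** Request $(i,s)$ has a nonempty set $\mathcal P_{(i,s)}$ of simple paths $p=(p_1,\dots,p_{|p|})$ from $s$ to $\mathcal S_i$. Binary variables $r_{(i,s),p}$ select exactly one of them. The cost is

$$
C_{\mathtt{SR}}=\sum_{(i,s)\in\mathcal R}\ \sum_{p\in\mathcal P_{(i,s)}}\ \sum_{\ell=1}^{|p|-1}\lambda_{(i,s)}\,w_{p_{\ell+1}p_\ell}\; r_{(i,s),p}\prod_{j=1}^{\ell}(1-x_{p_ji}).
\tag{1}
$$

**Hop-by-Hop Routing.** Item $i$ has an acyclic subgraph $G^{(i)}$ of $G$ whose sinks are $\mathcal S_i$. At each non-sink $u$, binary variables $r^{(i)}_{uv}$ select exactly one outgoing edge. Here $\mathcal P_{(i,s)}$ denotes the set of all paths of $G^{(i)}$ that start at $s$. The cost is

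$$
C_{\mathtt{HH}}=\sum_{(i,s)\in\mathcal R}\ \sum_{p\in\mathcal P_{(i,s)},\,|p|\ge2}\lambda_{(i,s)}\,w_{p_{|p|}p_{|p|-1}}\prod_{j=1}^{|p|-1}r^{(i)}_{p_jp_{j+1}}(1-x_{p_ji}).
\tag{2}
$$

In either mode, $P=\sum_{(i,s)}|\mathcal P_{(i,s)}|$ is the total number of paths.

### 3.3 Caching Gain

Call each routing variable, and each quantity $1-x_{vi}$, a *gate*. A gate is *open* when it equals $1$. The gates are partitioned into *blocks*, one per cache and one per routing decision, and each block is controlled by a single node.

A strategy is feasible precisely when each block $B$ has $b_B$ open gates, where $b_B=|\mathcal C|-c_v$ for the cache of $v$ and $b_B=1$ for a routing decision. Let $\mathcal D$ be the set of feasible $0/1$ gate vectors. We write $y_B$ for the restriction of a vector $y$ to $B$.

Both (1) and (2) are sums of at most $|V|P$ *terms*. Term $t$ is a coefficient $a_t=\lambda_tw_t$, a request rate times an edge weight, multiplied by a product of $n_t$ gates. We write $g\in t$ for these gates. With $d=2|V|$, we have $2\le n_t\le d$. The baseline of [1] is $C^0=\sum_ta_t$, so the caching gain, extended to fractional vectors, is

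$$
F(y)=\sum_t a_t\Big(1-\prod_{g\in t}y_g\Big).
$$

Set $F^*=\max_{z\in\mathcal D}F(z)$. Since paths do not repeat nodes, a term has at most one gate in any block. Consequently,

$$
F\text{ is affine in each }y_B\text{ when the other blocks are fixed.}
\tag{3}
$$

### 3.4 Offline and Online Settings

Offline, the whole instance is given. Online, the rates are unknown, and time is divided into slots $0,1,2,\dots$ of length $T>0$. A node knows only its own state, its incident edges and its routing options. It may exchange control messages with its neighbors, and it may change its decisions between slots. As in [1], control messages complete their trips within a slot.

## 4 Main Results

Both theorems below hold for source routing and for hop-by-hop routing.

### 4.1 Offline Setting

**Theorem 1.** *A deterministic algorithm finds $z\in\mathcal D$ with $F(z)\ge(1-1/e)F^*$ in a number of steps polynomial in $|V|$, $|\mathcal C|$ and $P$.*

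**A Smooth Lower Bound.** Let $\mu_t(y)=\frac1{n_t}\sum_{g\in t}y_g$ be the mean of the gates of term $t$, and define

$$
H(y)=\sum_ta_t\big(1-\mu_t(y)^{n_t}\big).
$$

Each $\mu_t$ is linear, so $H$ is concave on the unit cube.

**Lemma 1.** *We have $F\ge H$ on the unit cube, and $H\ge\big(1-\frac1e+\frac1{7d}\big)F$ on $\mathcal D$.*

The surplus $1/(7d)$ will pay for maximizing $H$ only approximately.

**The Iteration.** Start from any $y^{(0)}\in\mathcal D$. Round $k\ge1$ uses estimates $\hat a^{(k)}_t$ of the coefficients and has three steps.

1. Give each gate $g$ the *price*
$$
\hat\pi_g=\sum_{t\ni g}\hat a_t^{(k)}\,\mu_t\big(y^{(k-1)}\big)^{n_t-1}.
$$
2. Form the *pick* $z^{(k)}\in\mathcal D$ by opening the $b_B$ cheapest gates of each block $B$, breaking ties in a fixed order.
3. Set $y^{(k)}=y^{(k-1)}+\frac1k\big(z^{(k)}-y^{(k-1)}\big)$.

Thus $y^{(k)}$ is the mean of $z^{(1)},\dots,z^{(k)}$. In step 2, a cache picks its $c_v$ highest-priced items, and a routing decision picks its cheapest path or edge.

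**Lemma 2.** *For any estimates, any $y^*\in\operatorname{conv}(\mathcal D)$ and any $k\ge1$,*

$$
H(y^{(k)})\ \ge\ H(y^*)-d^2F^*\,\frac{1+\ln k}{k}-\frac dk\sum_{j=1}^k\big\|\hat a^{(j)}-a\big\|_1 .
$$

Both lemmas are proved in Appendix A. The offline algorithm runs the iteration with exact coefficients and then assigns each block one of its past picks (Appendix B).

### 4.2 Online Setting

**Theorem 2.** *Suppose that the arrivals are Poisson with fixed, unknown rates, and let $\sigma=\sum_tw_t\sqrt{\lambda_t}$. There is a distributed, adaptive algorithm whose strategy $Z^{(k)}\in\mathcal D$ in slot $k$ satisfies, for all $k\ge1$,*

$$
\mathbb E\,F(Z^{(k+1)})\ \ge\ \Big(1-\frac1e+\frac1{7d}-d^2\,\frac{1+\ln k}{k}\Big)F^*-\frac{2d\sigma}{\sqrt{kT}} .
\tag{4}
$$

*In particular, $\mathbb E\,F(Z^{(k)})\ge(1-1/e)F^*$ for all sufficiently large $k$. For a variant of the algorithm, $\lim_{k\to\infty}\mathbb E\,F(Z^{(k)})$ exists and is at least $(1-1/e)F^*$.*

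The variant serves only to match the statement in [1], which is written with a limit.

**Algorithm Overview.** The network starts with the strategy $y^{(0)}$, and each node stores $y_B$ for the blocks it controls. In slot $k\ge1$, the following takes place.

1. **Estimation.** The source of each request $(i,s)$ computes $\hat\lambda^{(k)}_{(i,s)}$, the number of its arrivals in slots $0,\dots,k-1$ divided by $kT$. This defines $\hat a^{(k)}_t=\hat\lambda^{(k)}_tw_t$.
2. **Iteration.** Control messages along the candidate paths deliver the prices. Each node then computes $z^{(k)}_B$ and $y_B^{(k)}$ for its own blocks.
3. **Switching.** At the end of the slot, each block independently adopts $z_B^{(k)}$ with probability $1/k$. Otherwise it keeps its current decision.

The proof is in Appendix C. Control messages are sent once per slot, rather than once per arrival as in [1], and there are two per term. By step 3, the expected number of reloads of a cache in the first $k$ rounds is at most $1+\ln k$.

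## 5 Conclusions

The offline and online guarantees of [1] both follow from one averaging iteration. The average comes with a list of feasible picks for every block, so rounding and sampling reduce to choosing from that list. As in [1], the guarantees concern the gain relative to $C^0$, and they do not bound the ratio of routing costs. We have not compared the algorithms experimentally.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

AM–GM gives $\prod_{g\in t}y_g\le\mu_t(y)^{n_t}$, so $F\ge H$.

Now let $z\in\mathcal D$. A term whose gates are all open contributes $0$ to both $F(z)$ and $H(z)$. Any other term contributes $a_t$ to $F(z)$ and satisfies, with $n=n_t\in[2,d]$,

$$
\mu_t(z)^n\le\Big(1-\frac1n\Big)^n\le e^{-1-\frac1{2n}}\le\frac1e\cdot\frac{2n}{2n+1}\le\frac1e-\frac1{7n}.
\tag{5}
$$

It therefore contributes at least $\big(1-\frac1e+\frac1{7d}\big)a_t$ to $H(z)$. ∎

### A.2 Proof of Lemma 2

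Write $y=y^{(k-1)}$, $z=z^{(k)}$ and $\epsilon_k=d\,\|\hat a^{(k)}-a\|_1$. The vector $\pi=-\nabla H(y)$ consists of the prices computed with the true coefficients. A term has at most $d$ gates, so $\|\hat\pi-\pi\|_1\le\epsilon_k$.

The pick $z$ minimizes $\langle\hat\pi,\cdot\rangle$ over $\mathcal D$, and hence over $\operatorname{conv}(\mathcal D)$. Using this, the bound $\|z-y^*\|_\infty\le1$, and then the concavity of $H$, we get

$$
\langle\pi,y-z\rangle\ \ge\ \langle\pi,y-y^*\rangle-\epsilon_k\ \ge\ H(y^*)-H(y)-\epsilon_k .
\tag{6}
$$

The second derivative of $u\mapsto u^{n_t}$ is at most $d^2$ on $[0,1]$, so Taylor's formula gives

$$
H(y^{(k)})\ \ge\ H(y)+\frac1k\langle\pi,y-z\rangle-\frac{d^2}{2k^2}\sum_ta_t\big(\mu_t(z)-\mu_t(y)\big)^2 .
\tag{7}
$$

The last sum is at most $2F^*$. Indeed, $(u-v)^2\le(1-u)+(1-v)$ for $u,v\in[0,1]$. Moreover, the affine function $\sum_ta_t(1-\mu_t)$ is at most $F$ on $\mathcal D$, and hence at most $F^*$ on $\operatorname{conv}(\mathcal D)$.

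Substituting (6) into (7) and multiplying by $k$ yields

$$
kH(y^{(k)})\ \ge\ (k-1)H(y^{(k-1)})+H(y^*)-\frac{d^2F^*}{k}-\epsilon_k .
$$

Sum this inequality over rounds $1,\dots,k$, use $\sum_{j\le k}1/j\le1+\ln k$, and divide by $k$. ∎

## B Proof of Theorem 1

Let $K$ be the least positive integer with $K\ge7d^3(1+\ln K)$, so that $K=O(d^3\log d)$. Run $K$ rounds with $\hat a^{(k)}=a$. Lemmas 1 and 2, with $y^*\in\mathcal D$ an optimal strategy, give

$$
F(y^{(K)})\ \ge\ H(y^{(K)})\ \ge\ H(y^*)-\frac{F^*}{7d}\ \ge\ \Big(1-\frac1e\Big)F^* .
$$

Starting from $y=y^{(K)}$, visit the blocks one at a time. When $B$ is visited, $y_B$ is the mean of $z_B^{(1)},\dots,z_B^{(K)}$. By (3), $F(y)$ is the mean of the $K$ values obtained by substituting these picks for $y_B$. Substitute the best one. This does not decrease $F$, and after the last block we have $y\in\mathcal D$.

There are at most $|V|P$ terms and $O(|V|^2|\mathcal C|+P)$ gates. Each round evaluates the prices and sorts them, and rounding evaluates $F$ at most $K$ times per block. The number of steps is therefore polynomial. The entries of $y^{(k)}$ are multiples of $1/k$, so for rational inputs the bit lengths are polynomial too. ∎

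## C Proof of Theorem 2

### C.1 Computing the Prices

A *probe* for request $(i,s)$ carries $\hat\lambda=\hat\lambda^{(k)}_{(i,s)}$, a count $n$ and a sum $S$. The last two start at zero. *Adding* a gate $g$ to the probe increases $n$ by $1$ and $S$ by $y_g^{(k-1)}$. Probes ignore the actual cache contents and routes.

Under source routing, $s$ sends one probe along each $p\in\mathcal P_{(i,s)}$, after adding the gate $r_{(i,s),p}$. Every node $u$ that forwards the probe, including $s$, adds its gate $1-x_{ui}$.

Under hop-by-hop routing, the probe starts at $s$. A node $u$ holding a probe sends a copy over each outgoing edge $(u,v)$ of $G^{(i)}$, adding $1-x_{ui}$ and $r^{(i)}_{uv}$ to that copy.

In both modes, each crossing of an edge $(u,v)$ corresponds to exactly one term $t$ of (1) or (2), and the gates added so far are those of $t$. Node $u$ can therefore compute the *toll*

$$
\hat\lambda\,w_{vu}\,(S/n)^{n-1}=\hat a_t^{(k)}\,\mu_t\big(y^{(k-1)}\big)^{n_t-1}.
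$$

Replies travel back and accumulate these tolls, merging where probes were copied. For each crossing, $u$ thus learns the total toll of that crossing and all its continuations. It credits this total to the gates that it added for the crossing.

A term contains a gate precisely when that gate was added at the term's own crossing or at an earlier crossing on its path. Hence the credits to $g$ sum to $\hat\pi_g$, and the network performs the iteration of Section 4.1 using local information only.

### C.2 Expected Gain

In slot $k+1$, block $B$ uses the pick of the last round in which it switched. That round is $j\le k$ with probability

$$
\frac1j\prod_{\ell=j+1}^k\Big(1-\frac1\ell\Big)=\frac1k .
$$

The picks depend only on the arrivals, and not on the switching coins. Conditioned on the arrivals, the blocks of $Z^{(k+1)}$ are therefore independent, with means $y^{(k)}_B$. By (3),

$$
\mathbb E\,F(Z^{(k+1)})=\mathbb E\,F(y^{(k)}).
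\tag{8}
$$

The estimate $\hat\lambda_t^{(j)}$ has mean $\lambda_t$ and variance $\lambda_t/(jT)$. Hence $\mathbb E\|\hat a^{(j)}-a\|_1\le\sigma/\sqrt{jT}$. Take expectations in Lemma 2 with $y^*\in\mathcal D$ optimal, and use $\sum_{j\le k}j^{-1/2}\le2\sqrt k$. Together with Lemma 1 and (8), this gives (4).

If $F^*>0$, the surplus $F^*/(7d)$ in (4) eventually exceeds the two error terms. If $F^*=0$, then $\mathbb E\,F(Z^{(k)})\ge(1-1/e)F^*$ holds because $F\ge0$.

### C.3 Existence of the Limit

To make the expected gain converge, we spend the surplus on strict concavity. Run the algorithm with $H$ replaced by

$$
\tilde H(y)=H(y)-\sum_t\frac{a_t}{7n_t^2}\sum_{g\in t}(1-y_g)^2 .
$$

The price of $g$ becomes $\sum_{t\ni g}\hat a_t\big[\mu_t^{\,n_t-1}-2(1-y_g)/(7n_t^2)\big]$. The nodes compute it by also accumulating $\hat a_t/n_t^2$ in the replies.

Let $y^*$ maximize $\tilde H$ over $\operatorname{conv}(\mathcal D)$. At a point of $\mathcal D$, the new part of term $t$ vanishes if all its gates are open, and is at most $a_t/(7n_t)$ otherwise. So (5) gives $\tilde H\ge(1-1/e)F$ on $\mathcal D$. Since $F\ge\tilde H$, it follows that $F(y^*)\ge(1-1/e)F^*$.

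The bracket in the price lies in $[-1,1]$, so (6) holds for $\tilde H$ with the same $\epsilon_k$. The remainder in (7) grows by at most $C^0/k^2$. Thus Lemma 2 holds for $\tilde H$, with $d^2F^*+C^0$ in place of $d^2F^*$, and $\mathbb E[\tilde H(y^*)-\tilde H(y^{(k)})]\to0$.

Apply the tangent inequality to $H$ at $y^*$ and expand the quadratic part exactly. Since $\langle\nabla\tilde H(y^*),y-y^*\rangle\le0$ on $\operatorname{conv}(\mathcal D)$, we obtain

$$
\tilde H(y^*)-\tilde H(y^{(k)})\ \ge\ \sum_t\frac{a_t}{7n_t^2}\sum_{g\in t}\big(y_g^{(k)}-y_g^*\big)^2 .
$$

Hence $y_g^{(k)}\to y_g^*$ in mean square for every gate in a term with $a_t>0$. The function $F$ depends only on these gates and is Lipschitz on the cube. By (8), which also holds for the variant,

$$
\lim_{k\to\infty}\mathbb E\,F(Z^{(k)})=F(y^*)\ge(1-1/e)F^* . \qquad ∎
$$
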